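# The Power and Limits of Pricing from Arbitrarily Confounded Sales Records

Claude

*Autonomous unpublished manuscript*

The prices in transactional records were usually set by someone who knew more than the records show. Bertsimas and Kallus bounded the loss of predictive pricing from such records, for linear demand and confounding that is either bounded or normal with a known sign. We determine what can be guaranteed when the size, sign and distribution of the confounding are unrestricted. We consider one product with non-negative, non-increasing demand curves and unknown market size, and rules that see the joint distribution of past prices and sales. If mean demand is concave where it is positive, an explicit rule earns at least 3/4 of the smaller of the historical profit and the best single-price profit. No rule, even a randomized one, has a larger constant, while the predictive approach can earn nothing. Among deterministic rules, we find the exact constant for every κ-concave demand class with κ > −1; for log-concave demand it is about 0.622. If past prices were optimal given the manager's private information, the exact constant for concave demand rises only to about 0.7694, and the hardest records follow a logarithmic spiral. For regular demand (κ = −1), no positive guarantee is possible even then.

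## 1. Introduction

Many firms let salespeople or store managers adjust prices using information that is never written down. Such a firm may later want, or be required, to post a single price. It then holds a long record of prices and sales, but customers who saw different prices were different kinds of customer. A regression of sales on price need not resemble the demand curve, and more data does not help.

Bertsimas and Kallus (2016) showed that a good price can sometimes be found anyway. They studied the *predictive approach*, which optimizes the regression as if it were the demand curve, and proved three guarantees for linear demand. Two require a bound on the confounding error. The third, their Theorem 3, allows an error of any size, but requires price and demand shock to be jointly normal and non-positively correlated. This excludes the manager who charges more when demand is strong. We ask how far a guarantee of this third kind can be taken, by the predictive approach or by any other.

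We measure prices net of unit cost. A *market* is a joint distribution of a historical price $Z>0$ and a random demand curve $Y(\cdot)$ that is non-negative and non-increasing on $(0,\infty)$. The two may be dependent in any way. The records contain $Z$ and $Y=Y(Z)$. The pricing problem is

$$
R^\star=\max_{z>0}R(z),\qquad R(z)=z\,y(z),\qquad y(z)=\mathbb E[Y(z)]. \tag{1}
$$

We assume that $y$ is finite, that the maximum is attained at some $z^\star$, and that the *historical profit* $M=\mathbb E[ZY]$ is positive and finite. The market size $y(0+)$ is unknown. A *deterministic rule* maps the distribution of $(Z,Y)$ to a price. A *randomized rule* maps it to a random price and is judged by expected profit. Every procedure based on a finite independent sample is a randomized rule.

Our guarantees depend on how profitable the past prices were. For illustration, suppose that every past sale had been rebated down to a cap $z$, and post the cap that would have retained seven eighths of the historical profit:

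$$
\mathbb E[\min\{Z,\hat z\}\,Y]=\tfrac78\,\mathbb E[ZY]. \tag{2}
$$

We show that if $y$ is concave where it is positive, then, however the past prices were chosen,

$$
R(\hat z)\ \ge\ \tfrac34\min\{R^\star,M\}. \tag{3}
$$

The constant cannot be improved, even for linear demand. Table 1 summarizes our results when past prices did at least as well as the best single price.

**Table 1. Best Guarantee on $R(\hat z)/R^\star$**

| Mean demand | Any history with $M\ge R^\star$ | Optimizing manager |
|---|---|---|
| Linear, or concave | $3/4$ | $\approx0.7694$ |
| Log-concave | $\approx0.622$ † | at least the value at left |
| $(-\frac12)$-concave | $7/16$ † | at least the value at left |
| Regular | $0$ | $0$ |

† Exact among deterministic rules. The first and last rows are exact among randomized rules as well.

The closest earlier guarantees assume away hidden confounding. Biggs (2022) obtains 0.772 and 0.749 for log-concave demand, under ignorability and a known historical policy. His quantile rule splits the area under the true demand curve in a fixed proportion. Rule (2) applies that idea to an observable curve lying below demand. Chen et al. (2021) maximize price times this same observable curve, and compare the result with $R^\star$ when past prices are uniform and independent of valuations. Allouah et al. (2021) and Bahamou et al. (2024) find optimal guarantees when true demand is known at one or several prices. We use the generalized Pareto comparison curves of this literature, which also underlie the surplus bounds of Anderson and Renault (2003). In our setting, no point of the demand curve need be known.

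Inference from the optimal behavior of an agent with unobserved information is developed by Syrgkanis et al. (2017) and Bergemann et al. (2022). Optimality of observed prices is used by Chen et al. (2026) for a retailer facing one demand curve at several costs, and by Thereze and Vaidya (2026) to bound consumer welfare. Our hard markets borrow from Bergemann et al. (2015) the device of segments in which the seller is indifferent between prices. To our knowledge, none of these works gives an optimal guarantee for Problem (1) under hidden confounding.

We first show that the predictive approach has no guarantee here, and identify what the records do reveal (Section 2). We then give the optimal guarantee as a function of historical profit and demand shape (Section 3). Finally, we determine how much is gained by knowing that the manager optimized (Section 4). The theorems, Lemma 1 and Corollary 1 are proved in Section EC.1.

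## 2. What Confounded Records Reveal

### 2.1. The Failure of the Predictive Approach

The predictive approach maximizes $z\tilde y(z)$ over observed prices, where $\tilde y(z)=\mathbb E[Y\mid Z=z]$. It can fail with either sign of confounding, even when demand is linear and the manager makes no mistakes.

**Example 1 (Two Managers).** In both markets below, $y(z)=(1-z)_+$.

(a) Each customer wants one unit and has a value uniform on $(0,1]$. The manager sees the value and charges it. Then $\tilde y\equiv1$, so the predictive price is $1$ and earns nothing. Rule (2) posts $1-1/\sqrt8$ and earns over 91% of $R^\star$.

(b) Fix $0<\delta<1/4$. With probability $\delta^2$ the demand curve is $(2\delta-z)_+/\delta^2$. Otherwise it is $\big((1-z)_+-(2\delta-z)_+\big)/(1-\delta^2)$. The manager sees the curve and charges its optimal price, $\delta$ or $1/2$, earning $1$ or $1/(4-4\delta^2)$. The confounding error $\tilde y-y$ is now decreasing in price. The predictive price is $\delta$, which earns the fraction $4\delta(1-\delta)$ of $R^\star$. Rule (2) posts $7/16-\delta^2/4$, whose fraction tends to $63/64$ as $\delta\to0$.

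### 2.2. The Sales Curve

Define the *sales curve* $S(z)=\mathbb E[Y\,\mathbb I\{Z\ge z\}]$. A unit that sold at $Z$ would have sold at any lower price. This gives the monotone response bound of Manski (1997),

$$
S(z)\le \mathbb E[Y(z)\,\mathbb I\{Z\ge z\}]\le y(z). \tag{4}
$$

The area under $S$ is $M$. A price $z$ divides it into

$$
C(z)=\int_0^zS=\mathbb E[\min\{Z,z\}Y],\qquad T(z)=\int_z^\infty S=\mathbb E[(Z-z)_+Y].
$$

The function $C$ is continuous, and it is strictly increasing while below $M$. So for $0<\tau<1$ there is a unique price $z_\tau$ with $C(z_\tau)=\tau M$.

To turn areas into profits we need a shape restriction.

**Definition 1.** Let $L_\kappa(q)=(q^\kappa-1)/\kappa$ and $L_0(q)=\log q$. Mean demand is *κ-concave* if $L_\kappa\circ y$ is concave on the interval $\{y>0\}$.

We call the case $\kappa=1$ *concave*; it includes linear demand truncated at zero. The case $\kappa=0$ is log-concavity, or monotone hazard rate, and $\kappa=-1$ is regularity. The restriction concerns only the mean curve, not the demand of the groups that the manager could distinguish.

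## 3. The Best Guarantee Under Arbitrary Confounding

Fix $\kappa>-1$ and define the reference demand curve

$$
g(u)=\big(1+\kappa(1-u)\big)_+^{1/\kappa}\qquad\big(g(u)=e^{1-u}\text{ if }\kappa=0\big).
$$

Its area is $W=(1+\kappa)^{1/\kappa}$, or $e$ if $\kappa=0$. Its profit $\varphi(u)=ug(u)$ has derivative $(1+\kappa)(1-u)g(u)^{1-\kappa}$ where $g>0$. Thus $\varphi$ rises from $0$ to $\varphi(1)=1$ and then falls to $0$. For $0<\rho<1$, let $u_-<1<u_+$ solve $\varphi(u)=\rho$, and set

$$
A(\rho)=\int_0^{u_-}g,\qquad B(\rho)=\int_{u_+}^\infty g .
$$

The sum $A+B$ increases continuously and strictly from $0$ to $W$.

**Lemma 1.** *Let $y$ be κ-concave with $\kappa>-1$, and let $0<\rho<1$. If $C(z)\ge A(\rho)R^\star$ and $T(z)\ge B(\rho)R^\star$, then $R(z)\ge\rho R^\star$.*

Given only a lower bound on $M/R^\star$, Lemma 1 can certify a proposed price, including the predictive one, without ignorability. Splitting $M$ so as to meet both of its conditions is optimal.

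**Theorem 1.** *Let $\kappa>-1$ and $0<\theta<W$. Let $\rho$ solve $A(\rho)+B(\rho)=\theta$, and let $\tau=A(\rho)/\theta$.*

*a. In every market with κ-concave demand,*
$$R(z_\tau)\ge\rho\,\min\{R^\star,\ M/\theta\}.$$

*b. There are two markets with κ-concave demand, binary $Y(z)$, $M=\theta R^\star$, and the same distribution of $(Z,Y)$, such that every price earns at most $\rho R^\star$ in one of them.*

*c. If $\kappa=1$, both of these markets have linear demand. If also $\theta\ge1$, every randomized rule earns at most $\rho R^\star$ in one of them.*

So $\rho$ is exactly the best fraction of $R^\star$ that a deterministic rule can guarantee when $M\ge\theta R^\star$. The rule $z_\tau$ uses only completed sales, whereas part b also covers rules that see the declined offers.

For concave demand, $u_\pm=1\pm\sqrt{1-\rho}$ and $A+B=2-2\sqrt{1-\rho}$. Hence

$$
\rho=\theta-\theta^2/4,\qquad \tau=1-\theta/8, \tag{5}
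$$

and $\theta=1$ gives (2) and (3). For $\kappa=-1/2$ we have $u_-u_+=1$, which gives $\rho=\theta/2-\theta^2/16$ and $\tau=1/2$. For $\kappa=0$ the equation is $e^{-u_-}-e^{-u_+}=1-\theta/e$. At $\theta=1$ it gives $\rho\approx0.622$ and $\tau\approx0.731$.

We can compare (5) with Theorem 3 of Bertsimas and Kallus (2016), whose bound is $1-q^2$ with $q=\mathbb E[Y]/y(0+)$. In their model, with its mean-zero shock, $\mathbb E[Z]=2(1-q)z^\star$ and $\mathrm{Cov}(Z,Y)\le0$. Therefore $M\le4q(1-q)R^\star$, and equality is approached by nearly constant prices. Given only $M\ge\theta R^\star$ with $\theta\le1$, their bound and (5) become, respectively,

$$
1-\Big(\frac{1+\sqrt{1-\theta}}2\Big)^2\qquad\text{and}\qquad 1-\Big(\frac{1+(1-\theta)}2\Big)^2 .
$$

The two agree at $\theta=1$. The second is larger for every $\theta<1$, by a factor tending to two as $\theta\to0$, and it needs no normality, sign condition or linearity. The models are not nested, since normal demand can be negative, and their bound is the stronger one when $q$ is known to be small.

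Part a carries over to finite samples.

**Corollary 1.** *In the setting of Theorem 1a, suppose that $\nu=\mathbb E[(ZY)^2]/M^2$ is finite. Given $n$ independent records, let $\hat z_n$ solve $\sum_i\min\{Z_i,z\}Y_i=\tau\sum_iZ_iY_i$. Let $\mu=\min\{\tau,1-\tau\}$ and $0<\varepsilon<1$. With probability at least $1-2\nu/(n\varepsilon^2\mu^2)$,*
$$R(\hat z_n)\ge(1-\varepsilon)\rho\min\{R^\star,M/\theta\}.$$

## 4. The Limits of Learning from an Optimizing Manager

The histories allowed in Theorem 1b may be quite irrational. One could hope to learn much more from a manager who always priced correctly.

**Definition 2.** The manager is *optimizing* if, for every $z>0$, we have $\mathbb E[ZY\mid Z]\ge z\,\mathbb E[Y(z)\mid Z]$ almost surely.

This holds whenever $Z$ maximizes expected profit given some private signal. It implies $M\ge R^\star$. It also implies that replacing all prices $Z\ge a$ by a single price $z\ge a$ would not have paid:

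$$
aS(a)+T(a)\ \ge\ z\big(y(z)-y(a)+S(a)\big)\qquad(0<a\le z). \tag{6}
$$

Indeed, the left side equals $\mathbb E[ZY\,\mathbb I\{Z\ge a\}]$, which is at least $z\,\mathbb E[Y(z)\mathbb I\{Z\ge a\}]$. By monotonicity and (4), $\mathbb E[Y(z)\mathbb I\{Z<a\}]\le\mathbb E[Y(a)\mathbb I\{Z<a\}]\le y(a)-S(a)$. Together these give (6).

### 4.1. Concave Demand

The function $e^{2\alpha}(1-\sin2\alpha)$ decreases strictly from $1$ to $0$ on $[0,\pi/4]$. Let $\alpha\approx0.46638$ be the solution of

$$
e^{2\alpha}(1-\sin2\alpha)=\tfrac12, \tag{7}
$$

and put

$$
k=\frac{e^{-\alpha}}{2\cos\alpha}\approx0.3511,\qquad p=\frac{k}{1+k}\approx0.2599,
$$

$$
a_0=e^{-\alpha}\sin\alpha\approx0.2821,\qquad \eta=\tfrac12e^{-4\alpha}\approx0.0774 .
$$

**Theorem 2.** *Let $\rho^\circ=4k/(1+k)^2\approx0.7694$.*

*a. In every market with concave demand and an optimizing manager, the price $\hat z=(p/a_0)\,z_{1-\eta}$ satisfies $R(\hat z)\ge\rho^\circ R^\star$.*

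*b. There are two markets with linear demand, binary $Y(z)$, optimizing managers, and the same distribution of $(Z,Y)$, such that every randomized rule earns at most $\rho^\circ R^\star$ in one of them.*

The optimal rule finds the cap that retains about 92.3% of historical profit and posts about 92.1% of that cap. In the worst case, knowing that every past price was optimal adds less than two percentage points to knowing $M\ge R^\star$. Knowing further that demand is linear adds nothing.

The constant comes from making (6) tight. For $y(z)=(1-z)_+$, the right side of (6) is largest at $z=(a+S(a))/2$. Equality on an interval of values of $a$ gives $(S-a)S'+S+a=0$, whose solutions are logarithmic spirals. The hardest sales curve follows such a spiral until it meets a second, steeper demand line, and then follows that line to zero.

### 4.2. Regular Demand

The condition $\kappa>-1$ cannot be relaxed.

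**Theorem 3.** *For every integer $N\ge2$ there are $N$ markets with regular demand, binary $Y(z)$, optimizing managers, and the same distribution of $(Z,Y)$, such that every randomized rule earns at most $3R^\star/N$ in one of them.*

## 5. Conclusions

For κ-concave demand with $\kappa>-1$, profitable past prices support a guarantee on a new price, whatever the confounding. The predictive approach does not deliver it, but splitting the area under the sales curve does, with the best constant available to a deterministic rule. For concave demand, no procedure can guarantee more than $3/4$ from $M\ge R^\star$ alone, or more than $\rho^\circ$ from an optimizing manager. For regular demand, none can guarantee anything.

We have not determined the value of randomization in Theorem 1 outside part c, or the analogue of $\rho^\circ$ for log-concave demand.

## EC.1. Omitted Proofs

Changing the units of price or quantity preserves κ-concavity, Definition 2 and all profit ratios, and our rules change units accordingly. We rescale freely.

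### EC.1.1. Proofs for Section 3

For $t>0$, let $g_t(z)=g(z/t)/t$. Its profit is $\varphi(z/t)\le1$, and $L_\kappa\circ g_t$ is affine where $g_t>0$.

**Lemma EC.1.** *Let $y$ be κ-concave with $\kappa>-1$ and $R^\star=1$, and suppose $y(z)<g_t(z)$. Then $z\ne z^\star$. On the side of $z$ away from $z^\star$ we have $y\le g_t$, strictly wherever $g_t>0$.*

*Proof.* We have $y(z^\star)=1/z^\star\ge g_t(z^\star)$, so $z\neq z^\star$. Let $\ell$ be the affine function that agrees with $L_\kappa\circ g_t$ where $g_t>0$. For $q>0$, we have $q<g_t(x)$ if and only if $L_\kappa(q)<\ell(x)$. This includes the case $g_t(x)=0$, in which $\kappa>0$ and $\ell(x)\le-1/\kappa$.

Let $z$ lie between $x$ and $z^\star$. If $y(x)=0$, the claim at $x$ is clear. Otherwise all three points lie in $\{y>0\}$. There, $L_\kappa\circ y-\ell$ is concave, non-negative at $z^\star$ and negative at $z$. It is therefore negative at $x$, so $y(x)<g_t(x)$. □

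*Proof of Lemma 1.* Take $R^\star=1$ and suppose $R(z)<\rho$. If $z<z^\star$, take $t=z/u_-$, so that $g_t(z)=\rho/z>y(z)$. By (4) and Lemma EC.1,

$$C(z)\le\int_0^zy<\int_0^zg_t=A(\rho).$$

If $z>z^\star$, taking $t=z/u_+$ gives $T(z)<B(\rho)$ in the same way. Each case contradicts a hypothesis. □

*Proof of Theorem 1.* **Part a.** Where $g>0$ we have $\varphi'=g\,(1-\xi)$, with $\xi(u)=u/(1+\kappa-\kappa u)$ increasing and $\xi(1)=1$. Hence

$$A'(\rho)=\frac1{1-\xi(u_-)},\qquad B'(\rho)=\frac1{\xi(u_+)-1}.$$

Both derivatives increase with $\rho$. So $A$ and $B$ are convex, and both tend to $0$ as $\rho\to0$. With $\lambda=\min\{1,M/(\theta R^\star)\}$,

$$
\begin{aligned}
C(z_\tau)&=\tau M\ge\lambda A(\rho)R^\star\ge A(\lambda\rho)R^\star,\\
T(z_\tau)&=(1-\tau)M\ge\lambda B(\rho)R^\star\ge B(\lambda\rho)R^\star .
\end{aligned}\tag{EC.1}
$$

Lemma 1 gives $R(z_\tau)\ge\lambda\rho R^\star$.

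**Part b.** Let $y_1=g_{1/u_-}$ and $y_2=g_{1/u_+}$. Both have optimal profit $1$, and both equal $\rho$ at $z=1$. Their transforms under $L_\kappa$ are affine where the curves are positive, and $y_1(0)<y_2(0)$. So $s=\min\{y_1,y_2\}$ equals $y_1$ on $[0,1]$ and $y_2$ on $[1,\infty)$. Its area is $A(\rho)+B(\rho)=\theta$.

Let $U$ be uniform on $(0,y_2(0))$. In market $j$, set $Y(z)=\mathbb I\{U\le y_j(z)\}$. In both markets, set $Z=s^{-1}(U)$ if $U<s(0)$, and $Z=1$ otherwise. In the first event $Y=1$, because $y_j\ge s$. In the second $Y=0$, because $y_j(1)=\rho<s(0)$. So $(Z,Y)$ is the same in both markets.

Mean demand is $y_j/y_2(0)$, and

$$M=\frac1{y_2(0)}\int_0^{s(0)}s^{-1}=\frac{\theta}{y_2(0)}=\theta R^\star.$$

A price $z\le1$ earns the fraction $\varphi(zu_-)\le\rho$ in market 1. A price $z\ge1$ earns the fraction $\varphi(zu_+)\le\rho$ in market 2.

**Part c.** Consider two linear demand curves that reach zero at $1$ and at $r\in[1/3,1)$. For every $z>0$, their profit fractions satisfy

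$$
\frac1{1+r}\,4z(1-z)_+ +\frac r{1+r}\,\frac{4z}r\Big(1-\frac zr\Big)_+\ \le\ \frac{4r}{(1+r)^2}. \tag{EC.2}
$$

For $z\le r$, the left side is a concave quadratic that attains this maximum at $z=r/(1+r)$. For $z>r$, it is at most $1/(1+r)$, which suffices because $r\ge1/3$. Taking expectations in (EC.2), any random price earns at most the fraction $4r/(1+r)^2$ in one of the two markets.

For $\kappa=1$, the markets of part b have this form after rescaling, with $r=u_-/u_+=\theta/(4-\theta)$. Here $4r/(1+r)^2=\rho$, and $r\ge1/3$ when $\theta\ge1$. □

*Proof of Corollary 1.* At $z=z_{\tau\pm\varepsilon\mu}$, the variable $(\min\{Z,z\}-\tau Z)Y$ has mean $\pm\varepsilon\mu M$ and absolute value at most $ZY$. By Chebyshev's inequality, with the stated probability both sample means have strictly the sign of their expectation. Then $\hat z_n$ lies between these two prices. Hence $C(\hat z_n)\ge(1-\varepsilon)\tau M$ and $T(\hat z_n)\ge(1-\varepsilon)(1-\tau)M$. Now argue as in (EC.1), with $(1-\varepsilon)\lambda$ in place of $\lambda$. □

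### EC.1.2. Markets with Prescribed Records

Let $\sigma$ be a finite non-zero measure on a bounded subset of $(0,\infty)$. Say that $\sigma$ *supports* a curve $y$ if $y(z)=\int d_t(z)\,\sigma(dt)$ for some bounded, jointly measurable $d\ge0$ such that

$$
d_t\text{ is non-increasing},\qquad d_t(t)=1,\qquad z\,d_t(z)\le t\ \text{ for all }z>0. \tag{EC.3}
$$

**Lemma EC.2.** *Finitely many curves supported by the same $\sigma$ are, up to a common factor, the mean demand curves of markets with binary $Y(z)$, optimizing managers, and the same distribution of $(Z,Y)$.*

*Proof.* Let $D$ bound all the functions $d$. Draw $Z$ from $\sigma$ normalized to a probability, and independently draw $U$ uniformly from $(0,D)$. Set $Y(z)=\mathbb I\{U\le d_Z(z)\}$. In each market, $\mathbb P(Y=1\mid Z)=1/D$. Also,

$$z\,\mathbb E[Y(z)\mid Z]=z\,d_Z(z)/D\le Z/D=\mathbb E[ZY\mid Z].\qquad\square$$

**Lemma EC.3.** *Let $s(z)=\sigma[z,\infty)$ and $I=\int t\,\sigma(dt)$. Suppose that $y$ is bounded, $y-s$ is non-negative and non-increasing, and $zy(z)\le I$ for all $z$. Then $\sigma$ supports $y$.*

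*Proof.* The function

$$F(z,h)=\int\max\{\mathbb I\{z\le t\},\,th\}\,\sigma(dt)$$

is continuous and non-decreasing in $h$. We have $F(z,0)=s(z)\le y(z)\le I/z=F(z,1/z)$. Let $h(z)\in[0,1/z]$ be the least solution of $F(z,h)=y(z)$. For $z<z'$,

$$F(z',h(z))\ge y(z)-\big(s(z)-s(z')\big)\ge y(z'),$$

so $h(z')\le h(z)$. Also $h\le y/I$ is bounded. Therefore $d_t(z)=\max\{\mathbb I\{z\le t\},\,th(z)\}$ is bounded, satisfies (EC.3), and integrates to $y$. □

### EC.1.3. Proofs for Section 4

*Proof of Theorem 2.* We construct the extremal sales curve and then use it for both parts. Let

$$y_{\rm hi}(z)=(1-z)_+,\qquad y_{\rm lo}(z)=(k-z)_+/k^2 .$$

Both have optimal profit $1/4$, and both equal $1-p$ at $p$. Note that $\rho^\circ=4p(1-p)$.

**The spiral.** For $0\le\omega\le\alpha$, put

$$a=e^{-\omega}\sin\omega,\qquad S^\circ(a)=e^{-\omega}\cos\omega,\qquad b=b(a)=\tfrac12\big(a+S^\circ(a)\big).$$

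Differentiation gives

$$
\frac{da}{d\omega}=2(b-a)>0,\qquad \frac{dS^\circ}{d\omega}=-2b,\qquad \frac{db}{d\omega}=-a. \tag{EC.4}
$$

So $a$ rises from $0$ to $a_0$, while $b$ falls from $1/2$ to $b_0=b(a_0)\approx0.4212$. The constants satisfy $a_0<1/3<k<b_0$.

Write $v=\sin2\alpha$. Then $a_0=kv$, and (7) says that $1-v=e^{-2\alpha}/2$. It follows that

$$
\begin{aligned}
y_{\rm lo}(a_0)&=\frac{1-v}k=e^{-\alpha}\cos\alpha=2b_0-a_0,\\
\frac{k^2-a_0^2}{2k^2}&=\frac{e^{-2\alpha}(1+v)}4=b_0^2,\\
\int_{a_0}^\infty y_{\rm lo}&=\frac{(1-v)^2}2=\frac\eta4 .
\end{aligned}\tag{EC.5}
$$

Extend $S^\circ$ continuously by setting $S^\circ=y_{\rm lo}$ on $[a_0,\infty)$. Let $\sigma=-dS^\circ$ and $T^\circ(a)=\int_a^\infty S^\circ$. On $[a_0,k]$, $\sigma$ has density $1/k^2$. On the spiral, (EC.4) gives $t\,\sigma(dt)=-2b\,db$. Using (EC.5), we obtain for $0\le a\le a_0$

$$
aS^\circ(a)+T^\circ(a)=\int_a^kt\,\sigma(dt)=b(a)^2,\qquad \int_0^a\frac{t}{b(t)}\,\sigma(dt)=1-2b(a). \tag{EC.6}
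$$

In particular, $T^\circ(0)=\int t\,\sigma(dt)=1/4$.

**Part b.** By Lemma EC.2 and (EC.2) with $r=k$, it suffices to show that $\sigma$ supports both lines.

On $(0,a_0)$, the density of $\sigma$ is

$$\frac b{b-a}\le \frac{b_0}{b_0-a_0}<4<\frac1{k^2}.$$

So $y_{\rm lo}-S^\circ$ decreases on $(0,a_0]$ and vanishes afterwards. By Lemma EC.3, $\sigma$ supports $y_{\rm lo}$.

For $y_{\rm hi}$, define

$$
h(z)=\begin{cases}
2(1-k^2)/(z+a_0), & a_0<z\le k,\\
(2b_0-z)/b_0^2, & k\le z\le b_0,\\
1/z, & b_0\le z\le 1/2,\\
4(1-z)_+, & z\ge1/2 .
\end{cases}
$$

By (EC.5), $2b_0-k=(k-a_0)(1-k^2)/k^2$ and $b_0^2=(k^2-a_0^2)/(2k^2)$, so the first two pieces agree at $k$. Thus $h$ is continuous and non-increasing. We have $zh(z)\le1$ on the last three pieces. This also holds on the first, where $zh(z)$ is increasing. Therefore

$$
d_t(z)=\begin{cases}
1, & z\le t,\\
t\,h(\max\{z,b(t)\}), & z>t,\ t\le a_0,\\
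t\,h(z), & z>t,\ t>a_0
\end{cases}
$$

is bounded by $1$ and satisfies (EC.3). By (EC.6), its integral is as follows.

| Range of $z$ | $\int d_t(z)\,\sigma(dt)$ |
|---|---|
| $(0,a_0]$ | $1-2b(z)+S^\circ(z)$ |
| $(a_0,k]$ | $1-2b_0+h(z)\dfrac{z^2-a_0^2}{2k^2}+\dfrac{k-z}{k^2}$ |
| $[k,b_0]$ | $1-2b_0+h(z)b_0^2$ |
| $[b_0,1/2]$ | $(1-2z)+z^2/z$ |
| $[1/2,\infty)$ | $h(z)/4$ |

In the fourth row, we split the integral at the point $a$ with $b(a)=z$. Every entry equals $(1-z)_+$; for the second row, use $(k-a_0)/k^2=2b_0-a_0$. So $\sigma$ supports $y_{\rm hi}$.

**Part a.** Rescale so that $z_{1-\eta}=a_0$ and $R^\star=1/4$. Then $\hat z=p$, $M\ge1/4$ and $T(a_0)=\eta M$. Suppose the guarantee fails, that is,

$$\delta=1-p-y(p)>0.$$

*Case 1: $z^\star<p$.* For $\kappa=1$ we have $4y_{\rm lo}=g_{k/2}$. Lemma EC.1, applied to $4y$, gives $y\le y_{\rm lo}$ on $[p,\infty)$, strictly on $[p,k)$. Since $p<a_0<k$, (4) and (EC.5) give $T(a_0)<\eta/4\le\eta M$, a contradiction.

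*Case 2: $z^\star>p$.* We have

$$1-z^\star\le \frac1{4z^\star}=y(z^\star)\le y(p)<1-p.$$

In particular, $z^\star>(1+k)/4>a_0$. Let $-m$ be a supergradient of $y$ at $p$. Then $1-z^\star<1-p-m(z^\star-p)$, so $m<1$. The supporting line at $p$ gives

$$
y(a)+\delta\le1-a+(1-m)(a-p)\qquad(0<a\le a_0). \tag{EC.7}
$$

The concave function $y(z)-(1-z)$ equals $-\delta$ at $p$ and is non-negative at $z^\star$. Hence

$$
y(z)\ge1-z-\delta\qquad(p\le z\le z^\star). \tag{EC.8}
$$

Fix $a\in(0,a_0]$ and write $b=b(a)$. We claim that

$$
aS(a)+T(a)\ge b(1-b-\delta)-b\big(y(a)-S(a)\big). \tag{EC.9}
$$

If $b\le z^\star$, this follows from (6) with $z=b$ and from (EC.8). If $b>z^\star$, then (6) with $z=z^\star$ gives the lower bound $\frac14-z^\star(y(a)-S(a))$. That bound is at least the right side of (EC.9), because $y(a)\ge S(a)$.

Substituting (EC.7) into (EC.9) gives

$$
T(a)-(b-a)S(a)\ \ge\ -b(b-a)+(1-m)\,b\,(p-a).
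$$

For the spiral, (EC.6) and $S^\circ=2b-a$ give

$$
T^\circ(a)-(b-a)S^\circ(a)=-b(b-a).
$$

Let $\Delta(\omega)=T(a)-T^\circ(a)$ with $a=e^{-\omega}\sin\omega$. This function is absolutely continuous, and by (EC.4), $\Delta'=-2(b-a)(S-S^\circ)$ almost everywhere. Subtracting the last two displays yields

$$\Delta'+2\Delta\ge2(1-m)\,b\,(p-a).$$

Multiply by $e^{2\omega}$ and integrate over $[0,\alpha]$:

$$
e^{2\alpha}\Delta(\alpha)-\Delta(0)\ \ge\ (1-m)\Big[pe^{\alpha}\sin\alpha-\tfrac12\big(\alpha+\sin^2\alpha-\sin\alpha\cos\alpha\big)\Big].
$$

The first term in the bracket exceeds $0.18$ and the subtracted term is below $0.14$. So the right side is positive.

On the other hand, $\Delta(0)=M-\frac14$ and $\Delta(\alpha)=\eta(M-\frac14)$, while $e^{2\alpha}\eta=1-v$. The left side therefore equals $-v(M-\frac14)\le0$, a contradiction. □

*Proof of Theorem 3.* Let $H=e^{N-1}$. Let $\sigma$ have tail $s(z)=\min\{1,1/z\}$ on $(0,H]$ and zero beyond $H$. Then $\int t\,\sigma(dt)=\int s=N$. For $t\in\{N^{-1},\dots,N^{-N}\}$, put $c_t=t-t/N$ and

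$$
y_t(z)=\frac{\mathbb I\{z\le H\}}{\max\{t/N,\ z-c_t\}} .
$$

The function $1/y_t$ is convex on $(0,H]$, so $y_t$ is regular. Its profit is $Nz/t$ for $z\le t$ and $z/(z-c_t)$ for $t\le z\le H$. The maximum is $N$, attained at $t$.

The difference $y_t-s$ equals $y_t-1$ on $(0,1]$, equals $c_t/(z(z-c_t))$ on $[1,H]$, and vanishes beyond $H$. It is thus non-negative and non-increasing. By Lemmas EC.3 and EC.2, the $N$ curves arise, up to a common factor, from markets with optimizing managers and identical records.

Finally, $zy_t(z)\le2$ outside the interval $(2t/N,2t)$, and these $N$ intervals are disjoint. Hence $\sum_tzy_t(z)\le3N$ for every $z$. Every price, and so every random price, earns on average over the $N$ markets at most the fraction $3/N$ of the optimum. □
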